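# *Alice* Is Surprised at Most $n$ Times: A Short No-Regret Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Sun (2019) introduced *Alice*, a Follow-the-Leader controller for a linear system with unknown transition matrix. Their main theorem states that she is no-regret when there is no state noise. This note proves the theorem by completing one square and counting dimensions. One fixed gain minimizes every term of her objective, so the state contracts whenever it lies in the span of the earlier states. In $\mathbb{R}^n$ it can leave that span at most $n$ times. The proof needs no probability, no formula for her gain and no control theory. It bounds the regret independently of the horizon on every trajectory, including those for which the data matrix inverted in the original proof is singular.

## 1 Introduction

*It's a poor sort of memory that only works backwards. – Lewis Carroll*

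An optimal controller plans ahead from a model. *Alice* knows only the input matrix and has no stabilizing policy to start from, so she looks backwards and plays the gain that would have done best on the states seen so far. One way to analyze her is to show that these states eventually determine a good gain, and then to compute it. Less is needed: her gain has to act correctly only on the current state, and it may fail to do so finitely often.

**Related Work:** The result proved here is Theorem 2 of Zhao and Sun (2019), and theirs is the only earlier proof of it that I know. It has five ingredients: a matrix gradient, almost sure invertibility of the Gram matrix of the states, a pseudoinverse formula for the gain, optimality of least squares in the spectral norm, and finiteness of the cost of the Linear Quadratic Regulator (LQR). The invertibility is asserted without proof, and it can fail under the stated assumptions (Section 5.1). For noisy systems their paper offers only a sufficient condition for no regret, which is not treated here.

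The closest later work is that of Talebi et al. (2020), whose Data-Guided Regulation is a very similar controller defined by a pseudoinverse of the data. To bound its trajectory without persistent excitation, they split each state along the span of its predecessors and observe that the remaining components are mutually orthogonal (their Lemma 6). The dimension count used below is implicit there, and is much older. It underlies the orthogonalized projection algorithm (Goodwin and Sin, 1984) and the learning of noiseless linear functions in Li et al. (2008). Ho and Doyle (2020) also prove stability by bounding the number of bad transitions. What this note adds is that, for *Alice*, comparison with one fixed gain supplies everything the count requires.

**Major Contributions:**

1) The no-regret theorem is proved from scratch, with none of the five ingredients above.

2) The regret bound is explicit and holds for every initial state and all initial actions, whatever the rank of the data.

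## 2 Preliminaries

Write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Without noise, the state $x_t\in\mathbb{R}^n$ responds to the action $u_t\in\mathbb{R}^m$ by

$$x_{t+1}=Ax_t+Bu_t, \tag{1}$$

where $B$ is known and $A$ is not. For weights $\eta,\beta>0$, the loss and the regret are

$$f_t=\frac{\eta}{2}\|x_t\|^2+\frac{\beta}{2}\|u_{t-1}\|^2,\qquad \mathrm{Reg}_T=\sum_{t=1}^T f_t-\sum_{t=1}^T f_t^*. \tag{2}$$

Here $f_t^*\ge0$ is the loss of the infinite-horizon LQR started at the same $x_0$. An algorithm is *no-regret* if $\limsup_{T\to\infty}\mathrm{Reg}_T/T\le0$. The hypotheses are those of Zhao and Sun.

**Assumption 1:** Every state is observed without error.

**Assumption 2:** The norm $\|A+BK\|$ can be assigned arbitrarily by the choice of $K\in\mathbb{R}^{m\times n}$. Only the consequence $\inf_K\|A+BK\|=0$ is used.

**Assumption 3:** $\|A\|<(\eta+\beta)/\beta$.

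Throughout, $\theta=\eta/(\eta+\beta)$, so Assumption 3 reads $(1-\theta)\|A\|<1$.

## 3 *Alice*

Had *Alice* used the gain $K$ at an earlier state $x_i$, she would have reached the *fantasy state*

$$\hat x_{i+1}(K)=x_{i+1}-Bu_i+BKx_i=Ax_i+BKx_i,$$

which the middle expression lets her compute. At time $t$ her fantasy cost is

$$J_t(K)=\sum_{i=0}^{t-1}\Big(\frac{\eta}{2}\|Ax_i+BKx_i\|^2+\frac{\beta}{2}\|BKx_i\|^2\Big). \tag{3}$$

The general algorithm has a warm-up of length $t_w$, a momentum penalty of weight $\lambda$, and a hard constraint imposed from time $t_c$ on. The main theorem concerns $t_w=n$, $\lambda=0$ and $t_c=T$, which gives the following rule.

---

***Alice*** $(x_0,B,T,\eta,\beta)$

- For $0\le t<n$, play a random action $u_t$.
- For $n\le t<T$, let $K_{t+1}$ be a minimizer of $J_t$ of least norm, and play $u_t=K_{t+1}x_t$.

---

**Remark 1.** This rule has the same losses as the original pseudocode. The hard constraint affects only $u_T$, which does not occur in (2). The original stopping test is met, without noise, only when $x_t=0$. From then on, states and actions vanish under both descriptions.

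**Remark 2.** The least-norm choice is the one made by Zhao and Sun in their proof, and some such choice is necessary (Section 5.2). The norm used for it, written $|\cdot|$, may be the Frobenius or the spectral norm. In both cases $\|K\|\le|K|$.

## 4 Analysis of *Alice*

### 4.1 The Optimal Solutions of (3)

The matrices $BK$ form a finite-dimensional, hence closed, subspace. Assumption 2 therefore gives $A=BG$ for some $G$. Fix $L=-\theta G$.

**Lemma 4.1.** *A gain $K$ minimizes $J_t$ if and only if $BKx_i=-\theta Ax_i$ for all $i<t$. In particular, $L$ minimizes every $J_t$.*

*Proof:* Completing the square in each term of (3) gives

$$J_t(K)=\frac{\eta+\beta}{2}\sum_{i<t}\|BKx_i+\theta Ax_i\|^2+\frac{\beta\theta}{2}\sum_{i<t}\|Ax_i\|^2 .$$

The second sum does not involve $K$, and the first vanishes at $K=L$. ∎

### 4.2 No Regret for the Noiseless System

Put $\kappa=|L|$. By Assumption 3, choose $\rho\in(0,1)$ with $(1-\theta)\|A\|\le\rho$. Then choose $M\ge1$ with $\|A\|+\kappa\|B\|\le M\rho$. These constants depend only on $A,B,\eta,\beta$.

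**Theorem 1** (Zhao and Sun's Theorem 2, with an explicit bound). *Suppose that there is no noise, that $t_w=n$, $t_c=T$, $\lambda=0$, and that Assumptions 1–3 hold. For every $x_0$, all $u_0,\dots,u_{n-1}$ and every $T\ge n$,*

$$\mathrm{Reg}_T\le\sum_{t=1}^{n}f_t+C\|x_n\|^2,\qquad C=\frac{(\eta+\beta\kappa^2)M^{2n}}{2(1-\rho^2)}. \tag{4}$$

*The right side does not depend on $T$, so Alice is no-regret.*

*Proof:* Let $n\le t<T$. Since $L$ minimizes $J_t$, the least-norm choice gives $\|K_{t+1}\|\le\kappa$. Hence $\|u_t\|\le\kappa\|x_t\|$ and $\|x_{t+1}\|\le M\rho\|x_t\|$.

If $x_t\in\operatorname{span}(x_0,\dots,x_{t-1})$, then $Bu_t=-\theta Ax_t$ by Lemma 4.1 and linearity. In that case the factor $M$ is not needed:

$$\|x_{t+1}\|=(1-\theta)\|Ax_t\|\le\rho\|x_t\|.$$

Otherwise $x_t$ raises the dimension of the span, which can happen at most $n$ times. Therefore

$$\|x_t\|\le M^n\rho^{\,t-n}\|x_n\|\qquad(n\le t\le T). \tag{5}$$

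It follows that $f_{t+1}\le\frac12(\eta+\beta\kappa^2)M^{2n}\rho^{2(t-n)}\|x_n\|^2$ for $n\le t<T$. Summing this geometric series and using $f_t^*\ge0$ gives (4). ∎

The proof is now complete, and nothing below is used in it.

**Remark 3.** If $x_0,\dots,x_{n-1}$ span $\mathbb{R}^n$, as the original proof supposes, the dimension cannot rise again. One then recovers its conclusion that every step from time $n$ on is a contraction.

**Remark 4.** The regret is bounded below as well. The fixed gain $L$ has closed-loop matrix $(1-\theta)A$, so its total loss is at most $C\|x_0\|^2$. The LQR minimizes the total loss, whence $\mathrm{Reg}_T\ge-C\|x_0\|^2$. Moreover, the bound (4) is a quadratic form in $(x_0,u_0,\dots,u_{n-1})$. If these vectors have finite second moments, then $\sup_T\mathbb{E}|\mathrm{Reg}_T|<\infty$.

### 4.3 More General Noiseless Systems

The original proof uses Assumptions 2 and 3 only through the existence of a gain $K$ with

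$$\theta\|A+BK\|+(1-\theta)\|A\|<1. \tag{6}$$

The present argument also needs no more than this.

**Corollary 4.2.** *Theorem 1 holds, with suitable $\kappa,\rho,M$, when (6) replaces Assumptions 2 and 3.*

*Proof:* Let $\Pi$ be the orthogonal projection onto the range of $B$, and now choose $G$ with $BG=\Pi A$. By Pythagoras, replacing $A$ by $\Pi A$ in (3) changes $J_t$ by a quantity independent of the gain. So Lemma 4.1 holds with $\Pi A$ in place of $A$. When $x_t$ lies in the span of the earlier states, we get $x_{t+1}=Fx_t$, where, with $K$ as in (6),

$$F=A-\theta\Pi A=\theta(I-\Pi)(A+BK)+(1-\theta)A.$$

By (6), $\|F\|<1$. Take $\rho\in(\|F\|,1)$, define $\kappa$ and $M$ as before, and repeat the count. ∎

## 5 Examples

### 5.1 Example 1: The States Need Not Span

Under Assumption 2, every state after $x_0$ lies in the range of $B$, because $x_{t+1}=B(Gx_t+u_t)$. The Gram matrix $\sum_{i<t}x_ix_i^{\mathrm T}$ thus has rank at most $1+\operatorname{rank}B$. Take

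$$A=\begin{bmatrix}3/2&0&0\\0&0&0\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad\eta=\beta=1.$$

Assumption 2 holds, since $K=(k,0,0)$ gives $\|A+BK\|=|k+3/2|$. Assumption 3 holds, since $3/2<2$. Yet the Gram matrix has rank at most $2$ at all times, however the warm-up is randomized. The inversion in the original proof is unavailable for this unstable system, while Theorem 1 applies to it.

### 5.2 Example 2: Ties Cannot Be Broken Arbitrarily

Take $n=1$, $m=2$, $A=1$, $B=(1,0)$ and $\eta=\beta=1$, with $x_0,x_1\ne0$. The assumptions hold. By Lemma 4.1, the minimizers of $J_t$ are the gains $(-1/2,k)^{\mathrm T}$ with $k\in\mathbb{R}$, and each gives $x_{t+1}=x_t/2\neq0$. Choosing $k=1/x_t$ at time $t$ incurs a loss of at least $1/2$ at every step after the warm-up, so the regret grows linearly. The least-norm convention of Remark 2 therefore cannot simply be dropped.
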